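\documentclass[12pt,reqno]{amsart}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title[Convex Penalties and DNNs]{Convex Penalties Learn as Effectively as\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the statistical advantage of deep neural networks (DNNs) requires non-convexity. DNNs are known to beat every linear estimator on piecewise smooth functions, and such results are usually explained by the non-convexity of the target class. We prove that no comparable separation from convex regularization is possible. For every bounded star-shaped class of regression functions, least squares with a convex penalty fixed in advance attains the minimax risk within a factor $\log n$. This factor is unavoidable under a fixed design, and it disappears for classes of polynomial entropy. A single convex penalty competes with all sparse ReLU networks at once, and attains the exact minimax rate for piecewise smooth functions adaptively. For these functions, with boundaries that are at least Lipschitz, a quadratic program of polynomial size loses only a logarithm. The penalties are potentials of the optimal transport from the noise to a prior. For Bayesian inference the answer is the opposite: every log-concave prior is polynomially suboptimal once the pieces and their boundaries are moderately smooth.
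\end{abstract}

\maketitle

\section{Introduction}

Imaizumi and Fukumizu \cite{IF19} gave a statistical reason to prefer deep neural networks (DNNs) to classical methods. They considered regression functions on $[0,1]^D$ that are $\beta$-smooth on pieces with $\alpha$-smooth boundaries. Least squares and Bayes estimators by DNNs attain the minimax rate
\begin{align}\label{eq:rate}
 r_n:=\max\bigl\{n^{-2\beta/(2\beta+D)},\,n^{-\alpha/(\alpha+D-1)}\bigr\}
\end{align}
up to logarithms, while estimators that are linear in the responses can be polynomially slower \cite{KT93,IF22}. Similar separations have since been proved for other classes \cite{Suz19,HS20}.

These results have a common explanation. A linear estimator has the same worst-case risk on a class and on its convex hull, so it cannot exploit non-convex structure \cite{HS20}. However, many standard methods are not linear. The Lasso, total variation denoising, multiple kernel learning, and infinitely wide shallow networks with weight decay all have the form
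\begin{align}\label{eq:convex}
 \hat f\in\argmin_f\ \frac1n\sum_{i\in[n]}(Y_i-f(X_i))^2+\Omega(f),\qquad \Omega\text{ convex}.
\end{align}
The comparison in \cite{IF19} leaves this family open. There are reasons to expect that it also fails. A convex penalty that is small on a class is small on its convex hull. Least squares over a convex hull can have a slow rate \cite{LM09}, and barriers for large families of penalties are known in linear regression \cite{ZWJ17,CM22}.

This paper shows that the family \eqref{eq:convex} does not fail, on piecewise smooth functions or on any other star-shaped class. What matters about a penalty is the size of its subdifferentials, and optimal transport allows us to prescribe these sizes. Our contributions are as follows.
\begin{itemize}
\item For any bounded dictionary with any prior weights, we construct a convex penalty that satisfies the oracle inequality of model selection with leading constant one (Theorem \ref{thm:main}). No incoherence is assumed. Under a fixed design, the remainder has the best constant possible for any estimator (Theorem \ref{thm:fixed}).
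\item One convex penalty competes with all sparse ReLU networks and attains \eqref{eq:rate} adaptively (Corollary \ref{cor:dnn}). For $\alpha\ge1$, a quadratic program of polynomial size attains \eqref{eq:rate} up to a logarithm (Theorem \ref{thm:poly}).
\item On any bounded star-shaped class, convexity costs at most a factor $\log n$ (Theorem \ref{thm:star}). Under a fixed design, a single jump already forces this factor (Proposition \ref{prop:log}).
\item On piecewise smooth functions, no log-concave prior has posterior risk of smaller order than $n^{-2/(D+2)}$, however large $\alpha$ and $\beta$ are (Theorem \ref{thm:bayes}).
\end{itemize}
Table \ref{tab} summarizes the rates. The proofs are in the supplementary material.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Worst-case risk & Reference\\
\midrule
DNNs (least squares, Bayes) & $\lesssim r_n(\log n)^2$ & \cite{IF19}\\
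Any linear estimator & $\gtrsim n^{-\alpha/(2\alpha+D-1)}$ & \cite{IF22}\\
Convex penalty, adaptive & $\lesssim r_n$ & Corollary \ref{cor:dnn}\\
Convex penalty, polynomial size ($\alpha\ge1$) & $\lesssim r_n\log n$ & Theorem \ref{thm:poly}\\
Posterior of any log-concave prior & $\gtrsim n^{-2/(D+2)}$ & Theorem \ref{thm:bayes}\\
\bottomrule
\end{tabular}
\medskip
\caption{Rates for piecewise smooth functions.\label{tab}}
\end{table}

\subsection{Notation}
Let $I=[0,1]$, $[n]=\{1,\dots,n\}$, $D\ge2$ and $d=D-1$. We write $\|\cdot\|$ for the norm of $L^2(I^D)$ with Lebesgue measure, $|\cdot|$ for the Euclidean norm, and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. The covering number $\mN(\epsilon,\mF)$ refers to $\|\cdot\|$, with centers in $\mF$. The Kullback--Leibler divergence is $\KL$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n\ge2$.

\section{Regression with Non-Smooth Functions}

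\subsection{Regression Problem}
We observe i.i.d.\ pairs $\mD_n=\{(X_i,Y_i)\}_{i\in[n]}$ with
\[
 Y_i=f^*(X_i)+\xi_i,\qquad \xi_i\sim N(0,\sigma^2)\text{ independent of }X_i .
\]
We assume $\|f^*\|_\infty\le B$. The law $P_X$ of $X_i$ is unknown, and has a density on $I^D$ with values in $[1/\kappa,\kappa]$. The constants $B,\sigma>0$ and $\kappa\ge1$ are known. The risk of $\hat f$ is $\Ep\|\hat f-f^*\|^2_{L^2(P_X)}$.

We also consider a \emph{fixed design}, where the $X_i$ are deterministic and the risk is $\Ep\|\hat f-f^*\|_n^2$. The design is random unless we say otherwise.

\subsection{Classes of Functions}
Let $H^\beta_F$ be the H\"older ball of radius $F\ge1$ (Appendix \ref{app:def}). A \emph{basis piece} is a set $\{x\in I^D:\pm(x_e-h(x_{-e}))\ge0\}$, where $e\in[D]$, $x_{-e}$ omits the $e$-th coordinate, and $h\in H^\alpha_F(I^{d})$. The piecewise smooth functions are
\[
 \mF_{M,J,\alpha,\beta}:=\Bigl\{\sum_{m\in[M]}f_m\mone_{R_m}:\ f_m\in H^\beta_F(I^D),\ R_m\text{ an intersection of $J$ basis pieces}\Bigr\}.
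\]
This is the class of \cite{IF19}, with the radius made explicit and without an additional embedding condition imposed there. Its minimax rate is $r_n$ \cite{KT93,IF19,IF22}.

A class $\mF$ is \emph{star-shaped} if $t\mF\subset\mF$ for all $t\in[0,1]$. Examples are $\mF_{M,J,\alpha,\beta}$, Besov balls, bounded sets of sparse expansions, and the usual classes of networks.

\section{Estimators with Convex Penalties and Theoretical Analysis}

\subsection{Models by Convex Penalties}
A \emph{convex penalty} is a convex map $\Omega$ from the bounded measurable functions on $I^D$ to $\R\cup\{\infty\}$. It may depend on $n$, but not on $\mD_n$. By $\hat f$ we mean any measurable choice of a minimizer in \eqref{eq:convex}. We require convexity in the function $f$ itself. This is a real restriction: it forces the vector of fitted values to be a $1$-Lipschitz function of $(Y_1,\dots,Y_n)$.

Given functions $g_1,\dots,g_p$ and $a\in\R^p$, put $g_\theta=\sum_j\theta_jg_j$ and
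\begin{align}\label{eq:pen}
 \Omega(f):=\min\Bigl\{\langle a,\theta\rangle:\ \theta_j\ge0,\ \sum_j\theta_j=1,\ g_\theta=f\Bigr\},
\end{align}
with $\min\emptyset=\infty$. This is a convex penalty, and \eqref{eq:convex} becomes a weighted Lasso on the simplex.

The new ingredient is the choice of $a$. Let $\pi$ be a prior on $[p]$. Generate pure noise at uniformly distributed points, and let $S_j$ be its suitably scaled correlation with $g_j$. We choose $a$ so that
\begin{align}\label{eq:calib}
 \Pr\Bigl(S_j-a_j=\max_k(S_k-a_k)\Bigr)\ge\pi_j\qquad\text{for every }j .
\end{align}
Such weights always exist. They are the dual variables of the optimal transport from the noise to $\pi$.

\subsection{Least Square Estimator}

\begin{theorem}\label{thm:main}
Let $g_1,g_2,\dots$ be finitely or countably many measurable functions with $\|g_j\|_\infty\le B$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. There is a convex penalty, depending only on $(g_j,\pi_j)_j$ and $n,B,\sigma,\kappa$, such that for every $f^*$ and $P_X$ as above,
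\begin{align}\label{eq:oracle}
 \Ep\|\hat f-f^*\|_{L^2(P_X)}^2\le\inf_j\Bigl\{\|g_j-f^*\|_{L^2(P_X)}^2+\frac{C_0}{n}\log\frac1{\pi_j}\Bigr\},
\end{align}
where $C_0=200\kappa^2\max\{4\sigma,61B\}^2$.
\end{theorem}

The right side of \eqref{eq:oracle} is an index of resolvability \cite{BC91}. Rates for DNNs are usually proved by bounding this quantity, through an approximation error and a covering number. Every such bound therefore holds for a convex penalty as well.

To be specific, let $\mF_{NN}(S,W,L)$ be the set of ReLU networks with at most $L$ layers and at most $S$ non-zero parameters, each of absolute value at most $W$.

\begin{corollary}\label{cor:dnn}
There is one convex penalty, depending only on $n,D,B,\sigma,\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] For every $f^*$ with $\|f^*\|_\infty\le B$, with $C=C(D,B,\sigma,\kappa)$,
\[
 \Ep\|\hat f-f^*\|_{L^2(P_X)}^2\le\inf_{S,W,L\in\N}\ \inf_{g\in\mF_{NN}(S,W,L)}\Bigl\{\|g-f^*\|^2_{L^2(P_X)}+C\,\frac{SL\log(nSW)}{n}\Bigr\}.
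\]
\item[(ii)] For all $M,J,F$ and $\alpha,\beta>0$, we have $\Ep\|\hat f-f^*\|_{L^2(P_X)}^2\lesssim r_n$, uniformly over $f^*\in\mF_{M,J,\alpha,\beta}$ with $\|f^*\|_\infty\le B$.
\end{enumerate}
\end{corollary}

This penalty uses exponentially many functions $g_j$, so Corollary \ref{cor:dnn} says nothing about computation. For piecewise smooth functions, the transport can be carried out separately in small orthogonal blocks.

\begin{theorem}\label{thm:poly}
Fix $M,J,F$, $\alpha\ge1$ and $\beta>0$. There is a convex penalty for which \eqref{eq:convex} is a convex quadratic program with $n^{O(1)}$ variables and linear constraints, and
\[
 \sup_{f^*\in\mF_{M,J,\alpha,\beta}}\Ep\|\hat f-f^*\|_{L^2(P_X)}^2\lesssim\max\Bigl\{\Bigl(\frac{\log n}{n}\Bigr)^{\frac{2\beta}{2\beta+D}},\Bigl(\frac{\log n}{n}\Bigr)^{\frac{\alpha}{\alpha+D-1}}\Bigr\}.
\]
\end{theorem}

The estimator is a constrained, weighted Lasso. Its dictionary and weights are fixed before the data are seen. The exponent in $n^{O(1)}$ depends on $D,M,J,\alpha,\beta$.

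\subsection{A Convex Counterpart of the Bayes Estimator}
Under a fixed design the construction applies to any prior, including the network prior of \cite{IF19}. We identify a function with its vector of values in $\R^n$. For any probability measure $\pi$ on $\R^n$, there is a convex function $\varphi:\R^n\to\R$ whose gradient maps $N(0,\sigma^2\mathrm{Id})$ to $\pi$ \cite{Bre91,McC95}. Let $\varphi^*$ be its convex conjugate.

\begin{theorem}\label{thm:fixed}
Under a fixed design, the estimator \eqref{eq:convex} with $\Omega=2\varphi^*/n$ satisfies, for every $f^*\in\R^n$,
\[
 \Ep\|\hat f-f^*\|_n^2\le\inf_\rho\Bigl\{\int\|g-f^*\|_n^2\,d\rho(g)+\frac{2\sigma^2}{n}\KL(\rho,\pi)\Bigr\},
\]
where $\rho$ ranges over all probability measures on $\R^n$.
\end{theorem}

The corresponding inequality for exponential weights has $4\sigma^2$ in place of $2\sigma^2$ \cite{LB06,DT08}. No estimator can improve on $2\sigma^2$. Indeed, on $n$ orthogonal vectors of suitable length the minimax risk is $(2-o(1))\sigma^2n^{-1}\log n$ \cite{DJHS92}.

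\section{Discussion: Is Non-Convexity Needed?}

\subsection{Optimality of Convex Penalties}
One may hope to separate DNNs from \eqref{eq:convex} by a different class of functions. Let $R_n(\mF)$ be the minimax risk on $\mF$, where the infimum is over all estimators.

\begin{theorem}\label{thm:star}
Let $\mF$ be a star-shaped class of functions bounded by $B$. There is a convex penalty such that, for every $P_X$ as above,
\[
 \sup_{f^*\in\mF}\Ep\|\hat f-f^*\|_{L^2(P_X)}^2\le C\bigl(R_n(\mF)+n^{-1}\bigr)\log n,
\]
where $C$ depends only on $B,\sigma,\kappa$. The same holds under a fixed design. Under a random design, if $\log\mN(\epsilon,\mF)\asymp\epsilon^{-r}$ as $\epsilon\to0$ for some $r>0$, the left side is $\lesssim R_n(\mF)$.
\end{theorem}

The simplest non-smooth functions show that the logarithm cannot be removed from the fixed design statement.

\begin{proposition}\label{prop:log}
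Consider a fixed design in which the first coordinate of $X_i$ is $i/n$. Let $\mF=\{c\mone\{x_1\le t\}:c\in[0,1],\,t\in[1/4,3/4]\}$. Then $R_n(\mF)\lesssim1/n$. For all large $n$, every convex penalty for which \eqref{eq:convex} has a minimizer for all responses satisfies
\[
 \sup_{f^*\in\mF}\Ep\|\hat f-f^*\|_n^2\ge c_\sigma\frac{\log n}{n},
\]
where $c_\sigma>0$ depends only on $\sigma$.
\end{proposition}

\subsection{Non-Optimality of Log-Concave Priors}
The Bayesian analogue of a convex penalty is a log-concave prior (Appendix \ref{app:def}). Examples are Gaussian processes, Laplace priors on the coefficients of any dictionary, and total variation priors. The posterior is
\[
 d\Pi(f|\mD_n)\propto\exp\Bigl(-\sum_{i\in[n]}(Y_i-f(X_i))^2/2\sigma^2\Bigr)d\Pi(f).
\]

\begin{theorem}\label{thm:bayes}
Let $M\ge2$, $J\ge1$ and $\alpha,\beta>0$. There is $c=c(D,\sigma,\kappa)>0$ such that for every $n$ and every log-concave prior $\Pi$,
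\[
 \sup_{f^*\in\mF_{M,J,\alpha,\beta}}\Ep\int\|f-f^*\|_{L^2(P_X)}^2\,d\Pi(f|\mD_n)\ge c\,n^{-2/(D+2)} .
\]
The supremum may be restricted to the zero function and indicators of slabs between two parallel hyperplanes.
\end{theorem}

This rate is polynomially slower than $r_n$ when $\beta>1$ and $\alpha>2(D-1)/D$. In that range, no log-concave prior reaches the posterior rate obtained for DNNs in \cite[Theorem 2]{IF19}. On the other hand, the estimator of Corollary \ref{cor:dnn} is a posterior mode under a log-concave prior. The mode can thus be optimal although the posterior cannot. Theorem \ref{thm:bayes} makes no claim about the posterior mean.

\subsection{Interpretation and Related Studies}
The convex hull argument does not extend to \eqref{eq:convex} for the following reason. The error at $g_j$ is controlled by the distance from the noise to the subdifferential of the penalty at $g_j$, a principle familiar from \cite{CRPW12,OH16}. By \eqref{eq:calib}, this subdifferential has probability at least $\pi_j$ under the noise. By concentration of measure, typical noise lies within distance of order $\sqrt{\log(1/\pi_j)}$ of any such set. The size of the convex hull never enters.

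The closest earlier results concern aggregation. Inequalities of the form \eqref{eq:oracle} are known for $Q$-aggregation \cite{DRZ12,LR14}, which also minimizes a convex function on the simplex. Its penalty, however, contains a concave term $-\nu\|g_\theta\|_n^2$, and its guarantee degenerates as $\nu\to0$. Without a penalty, least squares on the simplex is suboptimal \cite{LM09}. Theorem \ref{thm:main} shows that a linear term alone suffices. To our knowledge, choosing this term by optimal transport is new.

Our results are consistent with the known barriers. The slow rate for sparse regression in \cite{ZWJ17} concerns coordinate-separable penalties. For any $n\times p$ design matrix, the $k$-sparse linear predictors with $\|f\|_n\le1$ have a $1/n$-net of size at most $(3np)^k$. Theorem \ref{thm:fixed} therefore gives a convex penalty, depending on the design, with risk $O(k\log(np)/n)$ and no restricted eigenvalue condition. The barrier of \cite{CM22} concerns priors whose entropy is proportional to the sample size.

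For functions with edges, curvelet thresholding is nearly optimal in the plane when $\alpha=2$ \cite{CD02}, but curvelet systems do not benefit from smoother edges \cite{Sch16}. Wedgelets \cite{Don99}, surflets \cite{CWBB09} and bandlets \cite{DLM11} adapt to edges by a combinatorial search. Theorem \ref{thm:poly} borrows the projected surflets of \cite{CWBB09} and replaces the search by a convex penalty. On the Bayesian side, lower bounds for Gaussian priors appear in \cite{GRS22}, and a gap between the mode and the posterior of the Bayesian Lasso appears in \cite{CSV15}.

\section{Conclusion}
We have compared DNNs with convex regularization. For penalized least squares, non-convexity improves the minimax risk on a bounded star-shaped class by at most a logarithm, and it does not improve the rate for piecewise smooth functions at all. For posterior distributions it yields a polynomial gain. A polynomial advantage of DNNs over \eqref{eq:convex} on such classes must come from restrictions on the penalty, such as its computational cost. Theorem \ref{thm:poly} shows that polynomial size is not such a restriction for piecewise smooth functions with $\alpha\ge1$.

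\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Additional Definitions}\label{app:def}

\textbf{H\"older balls.} Let $k$ be the largest integer strictly smaller than $\beta$. A function belongs to $H^\beta_F$ if its partial derivatives of order at most $k$ are bounded by $F$, and those of order $k$ are $(\beta-k)$-H\"older continuous with constant $F$.

\textbf{Log-concave priors.} A law on a Euclidean space is log-concave if it has a log-concave density on the affine hull of its support. A prior is the law of a jointly measurable random function $f$ with paths in $L^2(I^D)$. It is \emph{log-concave} if $(f(x_1),\dots,f(x_k),\langle f,w\rangle)$ has a log-concave law for all points $x_1,\dots,x_k$ and all $w\in L^2(I^D)$.

\section{Proof of Theorem \ref{thm:main}}

We first construct the weights. We then prove an inequality that converts \eqref{eq:calib} into a bound on a complexity with a negative quadratic term, in the sense of \cite{LRS15}. Finally, we bound the risk by this complexity.

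\subsection{Construct the weights}
The following is the usual dual argument for semi-discrete transport; compare \cite{AHA98}.

\begin{lemma}\label{lem:ot}
Let $S_1,\dots,S_p$ be integrable random variables, and let $\pi_1,\dots,\pi_p>0$ sum to one. There is $b\in\R^p$ such that $\Pr(S_j-b_j=\max_k(S_k-b_k))\ge\pi_j$ for every $j$.
\end{lemma}
\begin{proof}
The function $\Phi(b)=\Ep\max_k(S_k-b_k)+\sum_k\pi_kb_k$ is continuous, and it is unchanged when a constant is added to all $b_k$. On $\{\min_kb_k=0\}$ it is at least $\min_k\Ep S_k+\sum_k\pi_kb_k$. Hence it has a global minimizer $b$. Let $e_j$ be the $j$-th unit vector. By dominated convergence,
\[
 0\le\lim_{t\downarrow0}\frac{\Phi(b-te_j)-\Phi(b)}t=\Pr\Bigl(S_j-b_j=\max_k(S_k-b_k)\Bigr)-\pi_j.\qedhere
\]
\end{proof}

\subsection{A concentration inequality}
The next lemma belongs to the family of infimum-convolution inequalities \cite{Mau91,Sam07}.

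\begin{lemma}\label{lem:tau}
Let $\theta$ range over a simplex. Let $h_\theta:I^D\to[-1/2,1/2]$ and $b_\theta\in\R$ be affine in $\theta$. Let $\gamma_1,\dots,\gamma_N$ be standard normal and $Z_1,\dots,Z_N$ uniform on $I^D$, all independent. Then
\[
 \Ep\max_\theta\Bigl\{\frac15\sum_{i\in[N]}\gamma_ih_\theta(Z_i)-2N\|h_\theta\|^2-b_\theta\Bigr\}
 \le-\log\Ep\exp\Bigl(-\max_\theta\Bigl\{\sum_{i\in[N]}\gamma_ih_\theta(Z_i)-b_\theta\Bigr\}\Bigr).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1. One pair $(\gamma,Z)$.} Let $c_\theta(\omega)$ be continuous in $\theta$, where $\omega$ is an auxiliary random variable and $\Ep_\omega\max_\theta|c_\theta|<\infty$. Put
\begin{align*}
 U(\gamma,z)&=\Ep_\omega\max_\theta\{\gamma h_\theta(z)-c_\theta\},\\
 V(\gamma,z)&=\Ep_\omega\max_\theta\{\tfrac15\gamma h_\theta(z)-2\|h_\theta\|^2-c_\theta\}.
\end{align*}
We claim that
\begin{align}\label{eq:one}
 \Ep V(\gamma,Z)\le-\log\Ep e^{-U(\gamma,Z)} .
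\end{align}
Let $\theta(\omega)$ be a measurable minimizer of $c_\theta+\frac52\|h_\theta\|^2$. Put
\[
 \bar h=\Ep_\omega h_{\theta(\omega)},\qquad\bar c=\Ep_\omega c_{\theta(\omega)},\qquad\bar v=\Ep_\omega\|h_{\theta(\omega)}\|^2\ge\|\bar h\|^2 .
\]
The function $\Delta(\gamma,z)=U(\gamma,z)-\gamma\bar h(z)+\bar c$ is non-negative. In $\gamma$ it is convex and $1$-Lipschitz. Since $\|h_\theta\|^2\le1/4$, we also have $\Delta(0,z)=\Ep_\omega[c_{\theta(\omega)}-\min_\theta c_\theta]\le5/8$.

For fixed $z$, the set $\{\gamma:\Delta\ge1\}$ therefore consists of at most two half-lines, neither containing $0$. On each of them, $\Delta-1$ is at most the distance to the endpoint. As $\Ep[\gamma-t\mid\gamma\ge t]\le1$ for $t\ge0$, we obtain $\Ep(\Delta-1)_+\le\Pr(\Delta\ge1)$, and so
\begin{align}\label{eq:delta}
 \Ep\Delta\le2\,\Ep\min\{\Delta,1\}.
\end{align}

The expression maximized in $V$ equals $\frac15(\gamma h_\theta(z)-c_\theta)-\frac45(c_\theta+\frac52\|h_\theta\|^2)$. Since $\Ep U=\Ep\Delta-\bar c$, this gives
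\[
 \Ep V\le\tfrac15\Ep U-\tfrac45(\bar c+\tfrac52\bar v)=\tfrac15\Ep\Delta-\bar c-2\bar v .
\]
On the other hand, $\Ep e^{-2\gamma\bar h(Z)}=\Ep e^{2\bar h(Z)^2}\le1+4\bar v$. The Cauchy--Schwarz inequality and $\log x\le x-1$ yield
\[
 -\log\Ep e^{-U}\ge-\bar c-\tfrac12\log\Ep e^{-2\gamma\bar h(Z)}-\tfrac12\log\Ep e^{-2\Delta}
 \ge-\bar c-2\bar v+\tfrac12\Ep(1-e^{-2\Delta}).
\]
We have $1-e^{-2x}\ge\frac45\min\{x,1\}$ for $x\ge0$. By \eqref{eq:delta}, the last term is at least $\frac15\Ep\Delta$. This proves \eqref{eq:one}.

\textbf{Step 2. Induction.} Let $\Ep_{\le k}$ integrate over the first $k$ pairs, and define
\[
 G_k=\Ep_{\le k}\max_\theta\Bigl\{\sum_{i\le k}\bigl(\tfrac15\gamma_ih_\theta(Z_i)-2\|h_\theta\|^2\bigr)+\sum_{i>k}\gamma_ih_\theta(Z_i)-b_\theta\Bigr\}.
\]
Fix the pairs with index larger than $k+1$. Apply \eqref{eq:one} to pair $k+1$, with $\omega$ the first $k$ pairs. Then $U=G_k$ and $\Ep V=G_{k+1}$. Exponentiating and integrating over the remaining pairs gives $\Ep e^{-G_{k+1}}\ge\Ep e^{-G_k}$. Thus $e^{-G_N}\ge\Ep e^{-G_0}$, which is the assertion.
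\end{proof}

\subsection{Bound the risk}
We prove a version with several blocks, which is needed for Theorem \ref{thm:poly}. For $l\in[q]$, let $\{g_{l,j}\}_j$ be a finite set of functions bounded by $B$, with positive weights $\pi_{l,j}$ that sum to one over $j$. Suppose that functions from different blocks are orthogonal in $L^2(I^D)$.

Let $\Theta$ be a closed convex subset of the product of the $q$ simplices. Suppose that $g_\theta=\sum_{l,j}\theta_{l,j}g_{l,j}$ satisfies $\|g_\theta\|_\infty\le B$ on $\Theta$. A vertex $\theta^\circ$ of the product selects an index $j_l$ in each block, and we put $H(\theta^\circ)=\sum_l\log(1/\pi_{l,j_l})$.

\begin{proposition}\label{prop:block}
There is a vector $a$, not depending on $f^*$ or $P_X$, such that the convex penalty $\Omega(f)=\min\{\langle a,\theta\rangle:\theta\in\Theta,\ g_\theta=f\}$ satisfies
\[
 \Ep\|\hat f-f^*\|^2_{L^2(P_X)}\le\|g_{\theta^\circ}-f^*\|^2_{L^2(P_X)}+C_0H(\theta^\circ)/n
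\]
for every vertex $\theta^\circ$ of the product that lies in $\Theta$.
\end{proposition}
\begin{proof}
Put $K=\max\{4\sigma,61B\}$, $s=20\kappa^2K$ and $N=\lceil\kappa n\rceil\le2\kappa n$. In each block, apply Lemma \ref{lem:ot} to
\[
 S_{l,j}=s^{-1}\sum_{i\in[N]}\gamma_ig_{l,j}(Z_i).
\]
Let $b$ collect the resulting vectors, and set $a=5sKb/n$.

Fix $\theta^\circ$ and write $g^\circ=g_{\theta^\circ}$, $H=H(\theta^\circ)$ and $u_\theta=g_\theta-g^\circ$. Let $P$ and $P_n$ denote the population and empirical means of a function of $(X,Y)$. Define
\[
 A(\theta)=Pu_\theta^2+\langle a,\theta-\theta^\circ\rangle,\qquad
 T(t)=\Ep\max_{\theta\in\Theta}\Bigl\{\frac tn\sum_{i\in[n]}\gamma_iu_\theta(X_i)-A(\theta)\Bigr\}.
\]
The function $T$ is convex and even, so it is non-decreasing on $[0,\infty)$.

\textbf{Step 1. The excess risk is at most $T(K)$.} We have $\hat f=g_{\hat\theta}$, where $\hat\theta$ minimizes $P_n(Y-g_\theta)^2+\langle a,\theta\rangle$ on $\Theta$. Write $u=u_{\hat\theta}$. The first-order condition in the direction of $\theta^\circ$ reads
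\[
 2P_n[(Y-g^\circ-u)u]-\langle a,\hat\theta-\theta^\circ\rangle\ge0 .
\]
The excess loss $\mathcal E:=P(\hat f-f^*)^2-P(g^\circ-f^*)^2$ equals $-2P[(Y-g^\circ-u)u]-Pu^2$. Adding the two expressions gives
\[
 \mathcal E\le2P_n(\xi u)+(P_n-P)\psi_{\hat\theta}-A(\hat\theta),\qquad\psi_\theta:=2(f^*-g^\circ)u_\theta-2u_\theta^2 .
\]
We assign half of $A$ to each of the two random terms. For the first term,
\[
 \Ep\max_\Theta\{2P_n(\xi u_\theta)-A(\theta)/2\}=T(4\sigma)/2 .
\]
For the second, $\psi_\theta(x)$ is a $12B$-Lipschitz function of $u_\theta(x)\in[-2B,2B]$. Let $\varepsilon_i$ be independent random signs. The contraction inequality of \cite{MZ03} states that
\[
 \Ep\sup_\theta\Bigl\{\sum_i\varepsilon_i\phi_i(v_i(\theta))+c(\theta)\Bigr\}\le\Ep\sup_\theta\Bigl\{\lambda\sum_i\varepsilon_iv_i(\theta)+c(\theta)\Bigr\}
\]
for $\lambda$-Lipschitz functions $\phi_i$ and arbitrary real functions $v_i$ and $c$. Symmetrization and contraction give
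\begin{align*}
 \Ep\max_\Theta\{(P_n-P)\psi_\theta-A(\theta)/2\}
 &\le\Ep\max_\Theta\Bigl\{\frac2n\sum_i\varepsilon_i\psi_\theta(X_i)-A(\theta)/2\Bigr\}\\
 &\le\Ep\max_\Theta\Bigl\{\frac{24B}n\sum_i\varepsilon_iu_\theta(X_i)-A(\theta)/2\Bigr\}.
\end{align*}
Write $\gamma_i=\varepsilon_i|\gamma_i|$ and apply Jensen's inequality to the $|\gamma_i|$. The last expression is then at most $T(48\sqrt{\pi/2}\,B)/2\le T(61B)/2$. Hence $\Ep\mathcal E\le T(K)$.

\textbf{Step 2. Use the calibration.} In block $l$, apply Lemma \ref{lem:tau} with
\[
 h_\theta=s^{-1}\Bigl(\sum_j\theta_{l,j}g_{l,j}-g_{l,j_l}\Bigr),\qquad b_\theta=\sum_j\theta_{l,j}b_{l,j}-b_{l,j_l}.
\]
Here $|h_\theta|\le2B/s\le1/2$. By Lemma \ref{lem:ot}, the maximum on the right side of Lemma \ref{lem:tau} equals zero with probability at least $\pi_{l,j_l}$. That side is therefore at most $\log(1/\pi_{l,j_l})$. We sum over the blocks, use their orthogonality, and restrict the maximum to $\Theta$:
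\begin{align}\label{eq:ref}
 \Ep\max_\Theta\Bigl\{\frac1{5s}\sum_{i\in[N]}\gamma_iu_\theta(Z_i)-\frac{2N}{s^2}\|u_\theta\|^2-\langle b,\theta-\theta^\circ\rangle\Bigr\}\le H .
\end{align}

\textbf{Step 3. Change the design.} Let $p_X$ be the density of $P_X$. Retain each $Z_i$ independently with probability $p_X(Z_i)/\kappa$. Given which indices are retained, the retained points are i.i.d.\ from $P_X$. Their number is binomial with mean $N/\kappa\ge n$, so it is at least $n$ with probability at least $1/2$.

On this event, keep the first $n$ retained points, and remove all other terms of the sum by Jensen's inequality in their $\gamma_i$. Off this event, the maximum in \eqref{eq:ref} is non-negative because $\theta^\circ\in\Theta$. Since $N\|u_\theta\|^2\le2\kappa^2nPu_\theta^2$, we obtain
\[
 \Ep\max_\Theta\Bigl\{\frac1{5s}\sum_{i\in[n]}\gamma_iu_\theta(X_i)-\frac{4\kappa^2n}{s^2}Pu_\theta^2-\langle b,\theta-\theta^\circ\rangle\Bigr\}\le2H .
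\]
Multiply by $5sK/n$. As $20\kappa^2K/s=1$, the result is $T(K)\le10sKH/n=C_0H/n$.
\end{proof}

To prove Theorem \ref{thm:main}, keep the index $1$ and the finitely many indices with $\pi_j\ge e^{-n}$. Normalize their weights, which does not decrease them. Proposition \ref{prop:block} with $q=1$ and $\Theta$ the whole simplex gives \eqref{eq:oracle} for these indices. For every other index, the bound is trivial because $\|\hat f-f^*\|^2_\infty\le4B^2\le C_0$. \qed

\section{Proof of Corollary \ref{cor:dnn}}

We build one dictionary for each part, and merge the two after halving their weights. All elements are clipped to $[-B,B]$, which does not increase their distance to $f^*$.

(i) After unused units are deleted, a network in $\mF_{NN}(S,W,L)$ has width at most $S+D$. By \cite[Lemma 3]{Suz19}, this class has a $1/n$-net in $\|\cdot\|_\infty$ of log-cardinality $\lesssim SL\log(nSW)$. Spread the weight $(5S^2W^2L^2)^{-1}$ uniformly over this net. These weights sum to less than one. Passing from a clipped network to the net changes the squared error by at most $4B/n$, so Theorem \ref{thm:main} gives (i).

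(ii) In $\|\cdot\|_\infty$, the ball $H_F^\beta(I^D)$ has $\epsilon$-entropy $\lesssim\epsilon^{-D/\beta}$ \cite[Theorem 2.7.1]{VW96}. The constant given by that proof is locally bounded in $\beta$. Approximate each $f_m$ within $\epsilon$ and each boundary function within $\epsilon^2$. This changes an element of $\mF_{M,J,\alpha,\beta}$ by $O(\epsilon)$ in $L^2$, so
\[
 \log\mN(\epsilon,\mF_{M,J,\alpha,\beta})\lesssim\epsilon^{-D/\beta}+\epsilon^{-2d/\alpha}.
\]
At $\epsilon^2=r_n$, the right side is $\lesssim nr_n$.

For all integers $M,J,F,k,k'\ge1$, include such a net for $(\alpha,\beta)=(k/n,k'/n)$. Give it total weight proportional to $(MJFkk')^{-2}$, spread uniformly. For general $(\alpha,\beta)$ and large $n$, round both indices down to this grid. This changes the radius and $r_n$ by bounded factors. Theorem \ref{thm:main} bounds the risk by a constant times $r_n+n^{-1}\log n\lesssim r_n$. \qed

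\section{Proof of Theorem \ref{thm:poly}}

Constants may depend on the parameters of the class, and we may assume that $n$ is large. Put $\tau=\min\{2\beta/D,\alpha/d\}$ and $N=(n/\log n)^{1/(1+\tau)}$. Choose integers $1\le\ell_0\le\ell_1$ with $2^{D\ell_0}\asymp2^{d\ell_1}\asymp N$, and fix an integer $k\ge\max\{\alpha,\beta\}$.

Let $\mathsf P_\ell$ be the orthogonal projection onto the functions that are polynomials of degree at most $k$ on each dyadic cube of side $2^{-\ell}$. These projections are bounded on $L^\infty$, uniformly in $\ell$.

\textbf{Step 1. Blocks.} As for multiwavelets \cite{Alp93}, $L^2(I^D)$ is the orthogonal sum of the ranges of the following operators:
\begin{itemize}
\item[(a)] $\mone_Q\mathsf P_{\ell_0}$ for cubes $Q$ of level $\ell_0$, and $\mone_Q(\mathsf P_{\ell+1}-\mathsf P_\ell)$ for cubes $Q$ of level $\ell\in[\ell_0,\ell_1)$;
\item[(b)] $\mone_Q(\mathrm{Id}-\mathsf P_{\ell_1})$ for cubes $Q$ of level $\ell_1$.
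\end{itemize}
These are our $q=n^{O(1)}$ blocks. Let $C_1$ be a sufficiently large constant.

A block of type (a) has bounded dimension. Its dictionary is a $1/n$-net, in $\|\cdot\|_\infty$, of its elements bounded by $C_1$. The dictionary of a block of type (b) consists of the projected surflets \cite{CWBB09}
\[
 (\mathrm{Id}-\mathsf P_{\ell_1})\Bigl(\mone_Q\sum_{m\in[M]}p_m\prod_{j\in[J]}\mone\{\pm(x_{e_{mj}}-p_{mj}(x_{-e_{mj}}))\ge0\}\Bigr).
\]
Here the signs and the coordinates $e_{mj}$ are arbitrary. The functions $p_m$ and $p_{mj}$ range over $1/n$-nets in $\|\cdot\|_\infty$ of the polynomials of degree at most $k$ bounded by $C_1$, on $Q$ and on its coordinate projection respectively.

Each dictionary has $n^{O(1)}$ uniformly bounded elements. Add the zero function to each, with weight $1-1/q$, and spread the remaining weight uniformly.

The sum of the type (a) parts of $g_\theta$ is a polynomial on each cube of level $\ell_1$. Define $\Theta$ by requiring this sum to lie in $[-C_1,C_1]$ on an equispaced grid of $(k+1)^D$ interior points of each such cube. These are $n^{O(1)}$ linear constraints. By equivalence of norms on polynomials, they bound the sum uniformly. The blocks of type (b) have disjoint supports. Hence $\|g_\theta\|_\infty\lesssim1$ on $\Theta$, and Proposition \ref{prop:block} applies with a constant $B$. The resulting problem is a quadratic program of the stated size.

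\textbf{Step 2. A good vertex.} For $f^*=\sum_mf_m\mone_{R_m}$, put $f^\circ=\sum_m(\mathsf P_{\ell_0}f_m)\mone_{R_m}$. Then $\|f^\circ\|_\infty\lesssim1$ and $\|f^\circ-f^*\|^2\lesssim N^{-2\beta/D}$.

Since $\alpha\ge1$, the $MJ$ boundary graphs are Lipschitz, and they meet $O(2^{d\ell})$ cubes of level $\ell$. On every other cube of level $\ell\ge\ell_0$, the function $f^\circ$ is a polynomial. So $f^\circ$ has a non-zero component in only $O(2^{D\ell_0}+2^{d\ell_1})=O(N)$ blocks. In all other blocks, select zero.

In the remaining blocks of type (a), select an element within $1/n$ of the component. The sum of the selected elements is within $(\ell_1+1)/n$ of $\mathsf P_{\ell_1}f^\circ$ in $\|\cdot\|_\infty$. The constraints of $\Theta$ therefore hold if $C_1$ is large.

In the remaining blocks of type (b), replace each boundary function by its Taylor polynomial on the projection of $Q$. Then replace all polynomials by nearest elements of the nets. Since $\mathrm{Id}-\mathsf P_{\ell_1}$ is a contraction, the squared error in the block is $\lesssim2^{-d\ell_1}(2^{-\alpha\ell_1}+n^{-1})$. There are $O(2^{d\ell_1})$ such blocks.

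The resulting vertex $\theta^\circ\in\Theta$ satisfies
\[
 \|g_{\theta^\circ}-f^*\|^2\lesssim N^{-\tau}+n^{-1},\qquad H(\theta^\circ)\le-q\log(1-1/q)+O(N\log n)\lesssim N\log n .
\]
Proposition \ref{prop:block} bounds the risk by a constant times $N^{-\tau}+N\log n/n\asymp(\log n/n)^{\tau/(1+\tau)}$. \qed

\section{Proof of Theorem \ref{thm:fixed}}

The vector $\hat f$ minimizes $\frac12|Y-g|^2+\varphi^*(g)$, so $Y-\hat f\in\partial\varphi^*(\hat f)$. Let $z$ be a point where $\varphi$ is differentiable, and put $g=\nabla\varphi(z)$. Then $z\in\partial\varphi^*(g)$. Monotonicity of the subdifferential gives $\langle\hat f-f^*,\hat f-g\rangle\le\langle\xi-z,\hat f-g\rangle$. Therefore
\begin{align}\label{eq:det}
 |\hat f-f^*|^2-|g-f^*|^2=2\langle\hat f-f^*,\hat f-g\rangle-|\hat f-g|^2\le|\xi-z|^2 .
\end{align}

Let $\KL(\rho,\pi)<\infty$ and write $\Gamma=N(0,\sigma^2\mathrm{Id})$. Define $\nu$ by $d\nu/d\Gamma=(d\rho/d\pi)\circ\nabla\varphi$. Then $\nabla\varphi$ maps $\nu$ to $\rho$, and $\KL(\nu,\Gamma)=\KL(\rho,\pi)$. By Talagrand's inequality \cite{Tal96}, there is a coupling of $\xi\sim\Gamma$ and $z\sim\nu$ with $\Ep|\xi-z|^2\le2\sigma^2\KL(\nu,\Gamma)$. Take expectations in \eqref{eq:det} under this coupling and divide by $n$. \qed

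\section{Proofs of Theorem \ref{thm:star} and Proposition \ref{prop:log}}

\subsection{Upper bound}
Put $E_n=n^{-1}+\inf_{\epsilon>0}\{\epsilon^2+n^{-1}\log\mN(\epsilon,\mF)\}$. Apply Theorem \ref{thm:main} to the uniform prior on a net that attains the infimum within $1/n$. The risk is at most a constant times $E_n$. It remains to bound $E_n$, which we do by a standard local entropy argument.

Let $\epsilon^2=8\kappa\max\{R_n(\mF),n^{-1}\}$ and $r\ge\epsilon$. Suppose that $p\ge2$ elements of $\mF$ have pairwise distances in $[r,4r]$. After multiplication by $\epsilon/r$, they still lie in $\mF$. The corresponding laws of $\mD_n$ have pairwise divergences at most $8\kappa n\epsilon^2/\sigma^2$. Fano's inequality gives
\[
 \frac{\epsilon^2}{8\kappa}\ge R_n(\mF)\ge\frac{\epsilon^2}{4\kappa}\Bigl(1-\frac{8\kappa n\epsilon^2/\sigma^2+\log2}{\log p}\Bigr).
\]
Hence $\log p\le Cn\epsilon^2$. Taking a maximal separated set, we see that the part of $\mF$ in any ball of radius $2r$ is covered by $e^{Cn\epsilon^2}$ balls of radius $r$ centered in $\mF$.

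The diameter of $\mF$ is at most $2B$, and $\epsilon\ge n^{-1/2}$. So $O(\log n)$ halvings give $\log\mN(\epsilon,\mF)\lesssim n\epsilon^2\log n$. Thus $E_n\lesssim\epsilon^2\log n$, as required.

For a fixed design, repeat the argument with $\|\cdot\|_n$, $\kappa=1$ and Theorem \ref{thm:fixed}, taking $\rho$ to be a point mass. Finally, if $\log\mN(\epsilon,\mF)\asymp\epsilon^{-r}$, then $E_n\asymp n^{-2/(2+r)}$. This is the minimax rate by \cite{YB99}. \qed

\subsection{A single jump}
Let $v_k\in\R^n$ be the indicator vector of $[k]$. For $k\le k'$,
\[
 |cv_k-c'v_{k'}|^2=k(c-c')^2+(k'-k)c'^2 .
\]
Here $k,k'\asymp n$. The elements $c'v_{k'}$ of $\mF$ within distance $r$ of $cv_k$ therefore satisfy $|c-c'|\lesssim r/\sqrt n$ and $|k-k'|\lesssim\min\{n,r^2/c^2\}$. For $\eta\in(0,1)$, a grid of $O(\eta^{-1})$ heights and $O(\eta^{-2})$ locations covers them within distance $\eta r$. The local entropy integral is thus $O(r)$, and least squares over $\mF$ has risk $O(1/n)$ \cite[Theorem 9.1]{vdG00}.

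For the lower bound, let $\mathsf T(Y)$ be the vector of fitted values of \eqref{eq:convex}. It minimizes $|Y-v|^2$ plus a convex function of $v$, so $\mathsf T$ is $1$-Lipschitz. Put $\mathsf e_k(\xi)=\mathsf T(v_k+\xi)-v_k$.

For integers $k\in[n/4,n/2]$ and $s=2^i\le n/4$, consider the unit vector $w_{k,s}=(v_{k+s}-v_k)/\sqrt s$. Let $\zeta=\langle\xi,w_{k,s}\rangle$ and $\xi'=\xi-2\zeta w_{k,s}$. Then $\xi'$ has the same law as $\xi$. If $\zeta\in[1/4,1/2]$, the points $v_k+\xi$ and $v_{k+s}+\xi'$ are at distance at most $\sqrt s-1/2$. So are their images under $\mathsf T$, which forces
\[
 \langle\mathsf e_k(\xi)-\mathsf e_{k+s}(\xi'),w_{k,s}\rangle\ge1/2 .
\]
Consequently,
\[
 \Ep\langle\mathsf e_k,w_{k,s}\rangle^2+\Ep\langle\mathsf e_{k+s},w_{k,s}\rangle^2\ge\tfrac18\Pr(1/4\le\zeta\le1/2)>0 .
\]
If $k$ is fixed, or if $k+s$ is fixed, the vectors with $s=2^i$ and $s=2^{i'}$ have inner product $2^{-|i-i'|/2}$. Their Gram matrix has norm at most $6$. Summing over the $\asymp n\log n$ pairs $(k,s)$ gives
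\[
 n\log n\lesssim\sum_{n/4\le k\le3n/4}\Ep|\mathsf e_k|^2 .
\]
Hence $\Ep|\mathsf e_k|^2\gtrsim\log n$ for some $k$. Dividing by $n$ proves the claim. \qed

\section{Proof of Theorem \ref{thm:bayes}}

A log-concave posterior can follow a perturbation of the data only if it already has some variance in that direction. We show that thin slabs supply too many such directions.

\textbf{Step 1. Slabs and test functions.} Write $x=(x',x_D)$, and let $\delta=c_1n^{-2/(D+2)}$ with a small constant $c_1\le1/(2D)$. For $(t,v)\in\mathcal B:=[1/4,1/3]\times[0,1/(6d)]^d$, define
\[
 u_{t,v}(x)=\mone\{0\le x_D-t-v\cdot x'<\delta\},\qquad w_{t,v}(x)=\delta^{-1/2}\chi\Bigl(\frac{x_D-t-v\cdot x'}\delta\Bigr),
\]
where $\chi=\sum_{k=0}^d(-1)^k\binom dk\mone_{[k,k+1)}$. Each $u_{t,v}$ is a difference of two indicators of half-spaces, so it lies in $\mF_{M,J,\alpha,\beta}$. In $L^2(I^D)$ we have $\langle u_{t,v},w_{t,v}\rangle=\sqrt\delta$ and $\|w_{t,v}\|\le2^d$.

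The Fourier transform of $\chi$ satisfies $|\hat\chi(z)|\le|1-e^{-iz}|^d$, so $|\hat\chi(z)|^2\le2^d|z|^d$. Let $\phi\in L^2(I^D)$, extended by zero. At frequency $z$, the Fourier transform of $t\mapsto\langle\phi,w_{t,v}\rangle$ has modulus $\delta^{1/2}|\hat\chi(\delta z)||\hat\phi(-zv,z)|$. Plancherel's theorem and the substitution $\eta=-zv$ give
\begin{align}\label{eq:radon}
 \int_{\R^d}\int_\R\langle\phi,w_{t,v}\rangle^2\,dt\,dv
 =\frac1{2\pi}\int_\R\int_{\R^d}\frac{\delta|\hat\chi(\delta z)|^2}{|z|^d}|\hat\phi(\eta,z)|^2\,d\eta\,dz\lesssim\delta^D\|\phi\|^2 .
\end{align}

Suppose, for a contradiction, that for $f^*=0$ and for every $f^*=u_{t,v}$,
\begin{align}\label{eq:contra}
 \Ep\int\|f-f^*\|^2\,d\Pi(f|\mD_n)\le4^{-d-2}\delta .
\end{align}

\textbf{Step 2. Compare two posteriors.} Fix $(t,v)$ and drop the subscripts. Let $\nu$ and $\nu'$ be the posteriors for the responses $\xi_i$ and $u(X_i)+\xi_i$, with the same design and noise. Let $n_u=\sum_iu(X_i)$ be the number of points in the slab. Then $d\nu'/d\nu\propto e^{G}$, where $G=\sigma^{-2}\sum_iu(X_i)f(X_i)$. Put $\Lambda(r)=\log\int e^{rG}d\nu$.

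Under each tilted measure $e^{rG-\Lambda(r)}\nu$, the law of $(f(X_i))_i$ is a log-concave law multiplied by a Gaussian density with covariance $\sigma^2\mathrm{Id}$. Its covariance is at most $\sigma^2\mathrm{Id}$ by the Brascamp--Lieb inequality \cite{BL76}. So $\Lambda''\le n_u/\sigma^2$, and
\[
 \KL(\nu',\nu)=\int_0^1r\Lambda''(r)\,dr\le\frac{n_u}{2\sigma^2}.
\]

Under $\nu$, the variable $\lambda(f)=\langle f,w\rangle$ is log-concave, since it is a marginal of a log-concave law. Put $s_{t,v}^2=\int\lambda^2d\nu$. By Borell's lemma \cite{Bor74}, $\int\exp(|\lambda|/(Cs_{t,v}))\,d\nu\le2$ for an absolute constant $C$. The variational formula for the divergence then gives
\begin{align}\label{eq:shift}
 \int\lambda\,d\nu'\le Cs_{t,v}\bigl(\KL(\nu',\nu)+\log2\bigr)\lesssim s_{t,v}(1+n_u).
\end{align}
This also holds if $s_{t,v}=0$, because $\nu'\ll\nu$.

\textbf{Step 3. Combine the results.} By \eqref{eq:contra} for $f^*=u$,
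\[
 \Ep\int\lambda\,d\nu'\ge\sqrt\delta-2^d\cdot2^{-d-2}\sqrt\delta=\tfrac34\sqrt\delta .
\]
The variable $n_u$ is binomial with mean at most $\kappa n\delta$. Take expectations in \eqref{eq:shift} and use the Cauchy--Schwarz inequality to obtain
\[
 \delta\lesssim(1+n\delta)^2\,\Ep s_{t,v}^2 .
\]
The posterior $\nu$ does not depend on $(t,v)$. We average over $\mathcal B$, and apply \eqref{eq:radon} and then \eqref{eq:contra} for $f^*=0$:
\[
 \delta\lesssim(1+n\delta)^2\,\delta^D\,\Ep\int\|f\|^2d\nu\lesssim(1+n\delta)^2\delta^{D+1}.
\]
Thus $1\lesssim\delta^D+n^2\delta^{D+2}\le c_1^D+c_1^{D+2}$, with a constant that depends only on $D,\sigma,\kappa$. This is false for small $c_1$. Hence \eqref{eq:contra} fails for some $f^*$, and the theorem follows from $\|\cdot\|^2_{L^2(P_X)}\ge\|\cdot\|^2/\kappa$. \qed

\end{document}
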